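\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sharp thresholds for uniqueness in variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the 4D-Var cost functional for the equation $y_t+f(y)_x=y_{xx}+r(y)$, with $N$ bounded observations in a window of length $t_N$ and a prior covariance proportional to $\sigma^2$. Cox proved that the minimizer is unique if $t_N$ or $\sigma$ is small enough. We determine how small. For dissipative equations and regularly spaced observations, the critical value of $\sigma$ is: 1) comparable to the reciprocal of the norm of the tangent linear model, if the prior mean evolves to a linearly unstable equilibrium; 2) comparable to $N^{-1/2}$, if it evolves to a linearly stable equilibrium and there are other equilibria; 3) bounded below, if there is a single, linearly stable equilibrium. In the second case we find the exact constant for scalar observations. In the first we construct bounded data with arbitrarily many global minimizers, at a constant multiple of the threshold. For analytic nonlinearities and a generic prior mean, the condition for uniqueness does not involve the observation times at all.
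\end{abstract}

\maketitle

\section{Introduction}
In the 4D-Var scheme the initial state $u$ of an evolution equation is estimated from observations $z_1,\dots,z_N\in\mathbb R^q$, made at times $0<t_1<\dots<t_N$, by minimizing
\begin{align}
	J(u)=\frac12\sum_{i=1}^N\left|R^{-1/2}\left(Hy(t_i)-z_i\right)\right|^2+\frac1{2\sigma^2}\|u-u_0\|_V^2 .
	\label{cost}
\end{align}
Here $y$ is the solution with $y(0)=u$, $H$ is the observation operator and $R$ is the covariance of the noise. The last term represents a Gaussian prior with mean $u_0$, and the global minimizers of $J$ are the modes of the posterior distribution \cite{S10}. For a nonlinear model there may be several of them, in which case the scheme does not single out an estimate.

White \cite{W93} proved uniqueness for Burgers' equation, observed continuously over a short time. Cox \cite{C12} considered long windows for that problem, with $u$ confined to a ball in $L^2$, and asked about discrete observations and other nonlinearities. The work closest to ours is \cite{C13}, which treats (\ref{cost}) for the equation
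\begin{align}
	y_t+f(y)_x=y_{xx}+r(y)
	\label{evol}
\end{align}
on $(0,1)$ with homogeneous Dirichlet conditions. Theorems 2 and 3 of that paper give a unique minimizer when $t_N<T_0(N,\sigma)$ or $\sigma<\sigma_0(N,t_N)$. The constants come from Gronwall's inequality, and the resulting $\sigma_0$ is exponentially small in $t_N$ even for Burgers' equation. Theorem 4 there exhibits a critical point of large Morse index, but not a second minimizer.

Multiple global minimizers were constructed by Pighin \cite{P23} for elliptic control problems. Christof and Hafemeyer \cite{CH22} showed that they occur in any tracking problem with a non-affine, weakly continuous state map, provided that both the data and $u_0$ may be chosen freely. Among the positive results are a sufficient condition for global optimality in elliptic control \cite{ADH16}, local second-order conditions for parabolic 4D-Var \cite{CDN23}, and small-noise asymptotics on a fixed window in finite dimensions \cite{PJCB19}. None of these locates the transition from uniqueness to non-uniqueness as the window grows. The idea that the leading Lyapunov exponent governs the appearance of secondary minima is due to Pires, Vautard and Talagrand \cite{PVT96}, who supported it by heuristic arguments and experiments with chaotic models.

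In this paper we locate the transition for (\ref{evol}), by proving uniqueness and non-uniqueness theorems whose hypotheses match up to a constant factor.

\subsection{Some notation and conventions}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $V=H^1_0(0,1)$ with $\|u\|_V=\|u_x\|$. Let $X$ and $Y$ be the spaces of continuous, respectively $C^1$, functions on $[0,1]$ that vanish at both ends, with norms $\|u\|_\infty$ and $\|u\|_Y=\|u_x\|_\infty$. Then $\|u\|_\infty\le\|u\|_V\le\|u\|_Y$. Operator norms are taken on $X$ unless we say otherwise. Set $d(x)=\min(x,1-x)$, so that $|u|\le\|u\|_Y\,d$, and call $u\in Y$ \emph{strongly positive} if $u\ge cd$ for some $c>0$. We put $\chi(x)=\sin\pi x$.

On $\mathbb R^q$ we use $|\xi|_R=|R^{-1/2}\xi|$ and its inner product $\langle\cdot,\cdot\rangle_R$. Positive constants $c,C$ may depend on $f,r,H,R,u_0$ and on the numbers $D,\tau_\pm$ introduced below, but never on $N$, $\sigma$, the times or the data. The notation $a\asymp b$ means $cb\le a\le Cb$.

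\section{Statement of results}
As in \cite{C13}, we assume that $f,r\in C^2(\mathbb R)$, that $H:L^2\to\mathbb R^q$ is bounded and linear, and that $u_0\in V$. We also assume that solutions of (\ref{evol}) with initial values in $X$ exist for all time, and write $y(t)=S_tu$. Global existence follows by comparison from the growth condition of \cite{C13}. It also holds if the equation is \emph{dissipative}, by which we mean that
\begin{align*}
	\limsup_{|y|\to\infty}\frac{r(y)}{y}<\pi^2 .
\end{align*}
In that case every solution is bounded (Lemma \ref{lem:diss}).

Fix $D>0$ and call the data \emph{admissible} if $|z_i|\le D$ for all $i$. The best constant in \cite[Theorem 3]{C13} is
\begin{align*}
	\sigma_*=\inf\{\sigma>0: J\text{ has more than one global minimizer for some admissible data}\},
\end{align*}
a function of $t_1,\dots,t_N$ with values in $(0,\infty]$. We estimate it in terms of the \emph{background} $\bar y(t)=S_tu_0$ and the size of the tangent linear model,
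\begin{align*}
	M(t)=\|DS_t(u_0)\|,\qquad I(t)=1+\int_0^tM(s)\,ds .
\end{align*}
A bounded solution $S_tu$ converges to an equilibrium $S_\infty u$ (Lemma \ref{lem:conv}). When the background is bounded we let $\phi=S_\infty u_0$, and denote by $\lambda$ and $\varphi>0$ the principal eigenvalue and eigenfunction of the Dirichlet operator
\begin{align*}
	L\eta=\eta_{xx}-[f'(\phi)\eta]_x+r'(\phi)\eta .
\end{align*}
We will see that $M(t)=e^{\lambda t+o(t)}$, and that $M(t)\asymp e^{\lambda t}$ if $\phi$ is hyperbolic, meaning that $0$ is not an eigenvalue of $L$. In particular $I(\infty)<\infty$ if $\lambda<0$.

Fix $0<\tau_-\le\tau_+$. The times are \emph{regular} if $\tau_-\le t_{i+1}-t_i\le\tau_+$ for $1\le i<N$; nothing is required of $t_1$. Limits as $N\to\infty$ are understood to be uniform over regular times. For a dissipative equation, let $D_0<\infty$ be the supremum of $|HS_tu|$ over $t\ge0$ and all $u$ that are equilibria or satisfy $\|u-u_0\|_\infty\le1$. The condition $D>D_0$ thus makes noise-free observations of these solutions admissible. Under this condition we define
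\begin{align}
	Q(\xi)=\max_{|z|\le D}\left(|H\phi-z|_R^2-|\xi-z|_R^2\right),\qquad
	\Theta=\inf_{\substack{w\in V\\ HS_\infty w\ne H\phi}}\frac{\|w-u_0\|_V}{\sqrt{Q(HS_\infty w)}} .
	\label{Theta}
\end{align}
The denominator is positive, as one sees by taking $z=HS_\infty w$. Our main result is the following.

\begin{theorem}
Suppose that (\ref{evol}) is dissipative, $D>D_0$, the times are regular, and some component of $H$ has the form $\langle h,\cdot\rangle$ with $h\ge0$, $h\not\equiv0$.
\begin{enumerate}
	\item[(i)] If $\lambda>0$, then $\sigma_*\asymp1/M(t_N)$ for large $N$. If $\phi$ is also hyperbolic, then $\sigma_*\asymp e^{-\lambda t_N}$.
	\item[(ii)] If $\lambda<0$, or more generally $I(\infty)<\infty$, and there is more than one equilibrium, then $\sigma_*\asymp N^{-1/2}$ for large $N$. If $q=1$, then $\sqrt N\sigma_*\to\Theta$ as $N\to\infty$.
	\item[(iii)] If $\lambda<0$ and $\phi$ is the only equilibrium, then $\sigma_*\ge c$ for all $N$.
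\end{enumerate}
For every value of $\lambda$, including zero,
\begin{align}
	\lim_{N\to\infty}\frac{1}{t_N}\log\min(1,\sigma_*)=-\max(\lambda,0).
	\label{rate}
\end{align}
\label{thm:main}
\end{theorem}

The lower bounds hold in greater generality. The next three theorems allow arbitrary $H$, $D$ and observation times.

\begin{theorem}
If the background is bounded, there is $c>0$ such that $J$ has a unique global minimizer, for all admissible data, whenever
\begin{align}
	\sigma^2\,I(t_N)\sum_{i=1}^NI(t_i)\le c .
	\label{crit}
\end{align}
\label{thm:unique}
\end{theorem}

If $I(\infty)<\infty$, it is enough that $N\sigma^2$ be small, and the length of the window plays no role. This is the typical situation.

\begin{theorem}
Suppose that (\ref{evol}) is dissipative and has at most countably many equilibria, as is the case if $f$ and $r$ are real analytic. The set of $u_0\in V$ with $I(\infty)=\infty$ is closed, and meets each line parallel to $\chi$ in at most countably many points. Hence, for an open dense set of prior means, $\sigma_*\ge cN^{-1/2}$ for all $N$ and all observation times.
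\label{thm:generic}
\end{theorem}

With a single equilibrium, late observations hardly count.

\begin{theorem}
Suppose that (\ref{evol}) is dissipative, $\phi$ is its only equilibrium and $\lambda<0$. All of this holds if $r'\le0$, and so for every viscous conservation law. There is $\kappa>0$ such that, with
\begin{align*}
	\Sigma_0=\sigma^2\sum_{i=1}^Ne^{-\kappa t_i},\qquad\Sigma_1=\sigma^2\sum_{i=1}^N\min(1,\sqrt{t_i})\,e^{-\kappa t_i},
\end{align*}
the following hold for all admissible data.
\begin{enumerate}
	\item[(a)] For each $A>0$ there is $c_A>0$ such that $J$ has a unique global minimizer if $\Sigma_0\le A$ and $\Sigma_1\le c_A$.
	\item[(b)] If $r'\le0$ and $H$ is bounded on $L^1$, there is $c>0$ such that $J$ has exactly one critical point in all of $V$ when $\Sigma_0\le c$.
\end{enumerate}
\label{thm:single}
\end{theorem}

For these equations part (a) extends the short-time theorem of \cite{C13}. Given any $\sigma$ and $N$, there are $0<T_0<T_1$ such that the minimizer is unique as long as no observation falls in $[T_0,T_1]$. Part (b) excludes spurious local minima for any number of regular observations, provided that $\sigma$ is below a fixed constant or $t_1$ is large in terms of $\sigma$.

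The upper bounds in Theorem \ref{thm:main} come from our last result. In it the prior mean is given and the data stay bounded.

\begin{theorem}
Suppose that (\ref{evol}) is dissipative, $D>D_0$ and the times are regular.
\begin{enumerate}
	\item[(a)] Let $I(\infty)<\infty$, and let $H\psi\ne H\phi$ for some equilibrium $\psi$. Then $0<\Theta<\infty$, and there is $\sigma_1>0$ with the following property. If $s>\Theta$, $N\ge N_0(s)$ and $sN^{-1/2}\le\sigma\le\sigma_1$, then $J$ has at least two global minimizers for some admissible data.
	\item[(b)] Let $\lambda>0$ and $H\varphi\ne0$. For each $k\ge2$ there is $s_k>0$ with the following property. If $s\ge s_k$, $N\ge N_0(k,s)$ and $s_k\le\sigma M(t_N)\le s$, then $J$ has at least $k$ global minimizers for some admissible data.
\end{enumerate}
\label{thm:non}
\end{theorem}

In the setting of (b), with $\phi$ hyperbolic and $N$ large but fixed, Theorems \ref{thm:unique} and \ref{thm:non} also identify the best constant in \cite[Theorem 2]{C13}. It is $T_0=\lambda^{-1}\log(1/\sigma)+O(1)$ as $\sigma\to0$.

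All three regimes occur for $y_t=y_{xx}+\mu\sin y$ with $H=\langle\chi,\cdot\rangle$, an equation covered by \cite{C13}. If $0<\mu<\pi^2$, the threshold is bounded below. If $\mu>\pi^2$, it is asymptotic to $\Theta N^{-1/2}$ for generic $u_0$, but comparable to $e^{-(\mu-\pi^2)t_N}$ for $u_0=0$.

We do not treat long windows with an unbounded background. When $\lambda=0$ and case (ii) does not apply, we obtain (\ref{crit}) and (\ref{rate}) but not the exact order of $\sigma_*$.

\section{The variational framework}
For $t>0$ the Dirichlet heat semigroup is a contraction in the supremum norm and satisfies
\begin{align*}
	\|e^{t\Delta}\partial_xg\|_\infty+\|e^{t\Delta}g\|_Y\le Ct^{-1/2}\|g\|_\infty,\qquad\|e^{t\Delta}g\|_\infty\le Ct^{-1/2}\|g\|_{L^1}.
\end{align*}
Applying the implicit function theorem to Duhamel's formula for (\ref{evol}) shows that $S_t:X\to X$ is $C^2$. The variations $\eta=DS_t(u)v$ and $\omega=D^2S_t(u)(v,v)$ are mild solutions of
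\begin{align}
	\zeta_t+[f'(y)\zeta]_x=\zeta_{xx}+r'(y)\zeta+F_0+(F_1)_x .
	\label{inh}
\end{align}
For $\eta$ the initial value is $v$ and $F_0=F_1=0$. For $\omega$ it is zero, $F_0=r''(y)\eta^2$ and $F_1=-f''(y)\eta^2$. We write $F(t)=\|F_0(t)\|_\infty+\|F_1(t)\|_\infty$.

We use the following standard consequences of the singular Gronwall inequality, parabolic regularity and the maximum principle \cite{H81,L96}. The constants depend on $\tau$ and on a bound for $|y|$ on $[0,\tau]$.
\begin{enumerate}
	\item[(S1)] For $t\le\tau$, solutions of (\ref{inh}) obey $\|\zeta(t)\|_\infty\le C(\|\zeta(0)\|_\infty+\sqrt t\,\sup_{[0,t]}F)$. Hence $\|DS_t(u)\|\le C$ and $\|D^2S_t(u)\|\le C\sqrt t$. Moreover $\|\eta(t)\|_\infty\le Ct^{-1/2}\|v\|_{L^1}$.
	\item[(S2)] Away from $t=0$, $y(t)$ is bounded in $C^{2+\alpha}[0,1]$, $y_t$ is a bounded solution of the linearized equation, and $DS_t(u)$ is bounded from $X$ to $Y$. The map $S_t:X\to Y$ is continuous for $t>0$.
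	\item[(S3)] For (\ref{evol}) and for its linearization, if two initial values are ordered and distinct, then the larger solution minus the smaller is strongly positive for $t>0$.
\end{enumerate}

Since $V$ embeds compactly in $X$, the coercive functional $J$ attains its minimum on every nonempty, sequentially weakly closed subset of $V$. This minimum is continuous in the data, because $\sqrt{J(u)}$ is Lipschitz in the data, uniformly in $u$. Two further observations will be used repeatedly.

\begin{prop}
Let the data be admissible.
\begin{enumerate}
	\item[(a)] If $w\in V$ has a bounded orbit, there is $C=C(w)$ such that for all $u\in V$
	\begin{align}
		J(u)-J(w)\ge\frac{\|u-u_0\|_V^2-\|w-u_0\|_V^2}{2\sigma^2}-C\sum_{i=1}^N\min\left(1,\|S_{t_i}u-S_{t_i}w\|_\infty\right).
		\label{local}
	\end{align}
	\item[(b)] If $\|S_{t_i}u\|_\infty\le B$ for all $i$, there is $C=C(B)$ such that
	\begin{align}
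		D^2J(u)(v,v)\ge\Big(\sigma^{-2}-C\sum_{i=1}^N\|D^2S_{t_i}(u)\|\Big)\|v\|_V^2 .
		\label{hess}
	\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
If $|a|_R\le B'$, then $\frac12|a+e|_R^2-\frac12|a|_R^2\ge-B'\min(B',|e|_R)$. Taking $a=HS_{t_i}w-z_i$ and $e=H(S_{t_i}u-S_{t_i}w)$ gives (a). Part (b) follows from
\begin{align*}
	D^2J(u)(v,v)=\sum_{i=1}^N\left[|H\eta(t_i)|_R^2+\langle H\omega(t_i),Hy(t_i)-z_i\rangle_R\right]+\sigma^{-2}\|v\|_V^2 .
\end{align*}
\end{proof}

\section{Analytic preliminaries}
The first two lemmas are classical in substance. We include proofs to show that our hypotheses on $f$ and $r$ suffice. The first goes back to Zelenyak \cite{Z68} and Matano \cite{M78}.

\begin{lemma}
Every bounded solution of (\ref{evol}) converges in $Y$ to an equilibrium.
\label{lem:conv}
\end{lemma}

\begin{proof}
We use Angenent's theorem \cite{A88}. Let $\zeta$ be a bounded, nontrivial Dirichlet solution of $\zeta_t=\zeta_{xx}+b\zeta_x+c\zeta$, with $b,b_x,b_t,c$ bounded. Then the number of zeros of $\zeta(t)$ in $[0,1]$ is finite at positive times, does not increase, and drops whenever there is a multiple zero.

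Applied to $\zeta=y_t$, this shows that $y_x(0,t)$ is eventually monotone, so it has a limit $p$. By (S2) the orbit is precompact in $Y$ for $t\ge1$. Each of its limit points lies on a bounded entire solution $w$ with $w_x(0,t)=p$ for all $t$. For every $s$, the difference $w(t+s)-w(t)$ has a multiple zero at $x=0$ for all $t$, and therefore vanishes. So $w$ is stationary, and it is determined by $w(0)=0$ and $w'(0)=p$.
\end{proof}

The second uses the iteration of Alikakos \cite{A79}.

\begin{lemma}
If (\ref{evol}) is dissipative, there is $\kappa_0>0$ such that, for $u\in X$,
\begin{align*}
	\|S_tu\|\le e^{-\kappa_0t}\|u\|+C,\qquad\|S_1u\|_\infty\le C(1+\|u\|).
\end{align*}
Bounded subsets of $X$ have bounded orbits, and the equilibria form a compact subset of $Y$.
\label{lem:diss}
\end{lemma}

\begin{proof}
We have $yr(y)\le(\pi^2-\kappa_0)y^2+C$ for some $\kappa_0>0$. For even $p$ the integral $\int y^{p-1}f(y)_x\,dx$ vanishes, so the case $p=2$ gives the first bound.

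For $p=2^j$ put $E_j=\int y^p\,dx$ and $w=|y|^{p/2}$. If $j\ge2$, then
\begin{align*}
	E_j'\le-2\|w_x\|^2+Cp(E_j+1).
\end{align*}
From $\|w\|^2\le\|w\|_\infty\|w\|_{L^1}$ and $\|w\|_\infty^2\le\|w\|\|w_x\|$ we obtain $\nu E_j\le\|w_x\|^2+\nu^{3/2}E_{j-1}^2$ for every $\nu>0$. Let $s_j=1-2^{1-j}$ and $A_j=1+\sup_{[s_j,1]}E_j$. With $\vartheta=t-s_{j-1}$ and $\nu=\vartheta^{-1}+Cp$, we find
\begin{align*}
	(\vartheta E_j)'\le Cp^{3/2}\vartheta^{-1/2}A_{j-1}^2\qquad\text{for }s_{j-1}<t\le1 .
\end{align*}
Hence $A_j\le C2^{5j/2}A_{j-1}^2$. Taking $2^j$-th roots and iterating gives $\|S_1u\|_\infty\le CA_1^{1/2}$, which is the second bound. The remaining claims follow from these bounds, (S2), and comparison with a linear ODE on $[0,1]$.
\end{proof}

For the rest of this section the background is bounded. Let $U(t,s)=DS_{t-s}(\bar y(s))$ be the propagator of the tangent linear model, and let $\varphi^*$ be the principal eigenfunction of $L^*$, with $\langle\varphi^*,\varphi\rangle=1$. Both $\varphi$ and $\varphi^*$ are strongly positive. Define
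\begin{align*}
	\eta^0(t)=U(t,0)\chi,\qquad m(t)=\langle\varphi^*,\eta^0(t)\rangle>0 .
\end{align*}
The next lemma is a form of exponential separation \cite{PT93}, for which a direct proof is available here.

\begin{lemma}
\begin{enumerate}
	\item[(a)] For $t\ge1$, $|m'(t)/m(t)-\lambda|\le C\|\bar y(t)-\phi\|_Y$.
	\item[(b)] $\eta^0(t)/m(t)\to\varphi$ in $Y$, and $\|U(t,s)\|\le Cm(t)/m(s)$ for $0\le s\le t$.
	\item[(c)] There are $\delta>0$ and functionals $\ell_s\in X^*$ such that, for $t\ge s$,
	\begin{align*}
		\|U(t,s)v-\ell_s(v)\eta^0(t)\|_\infty\le C_se^{-\delta t}m(t)\|v\|_\infty .
	\end{align*}
\end{enumerate}
\label{lem:tlm}
\end{lemma}

\begin{proof}
Let $w>0$ be a Dirichlet solution of $w_t=w_{xx}-(bw)_x+cw$, where $|b-f'(\phi)|\le\epsilon d$ and $|c-r'(\phi)|\le\epsilon$. Since $\varphi^*$ is strongly positive,
\begin{align}
	\left|\frac d{dt}\langle\varphi^*,w\rangle-\lambda\langle\varphi^*,w\rangle\right|
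	=\left|\left\langle\varphi^*_x(b-f'(\phi))+\varphi^*(c-r'(\phi)),w\right\rangle\right|\le C\epsilon\langle\varphi^*,w\rangle .
	\label{logder}
\end{align}
Taking $w=\eta^0$ proves (a). In particular $m(t)\asymp m(s)$ when $|t-s|$ is bounded.

Now fix a small $\epsilon\in(0,1/4)$. The operator $L$ is self-adjoint in a weighted $L^2$ space and $\lambda$ is simple. So for some $\tau\ge1$ the operator $W=e^{-\lambda\tau}e^{\tau L}$ satisfies
\begin{align*}
	\|Wv-\langle\varphi^*,v\rangle\varphi\|_Y\le\epsilon\|v\|_\infty .
\end{align*}
Because $\bar y(t)\to\phi$ in $Y$, the coefficients of the tangent linear equation, in non-divergence form, converge uniformly to those of $L$. By Duhamel's formula and (a), the operators $W_t=\frac{m(t)}{m(t+\tau)}U(t+\tau,t)$ converge to $W$ in norm as maps from $X$ to $Y$.

The function $e(t)=\eta^0(t)/m(t)-\varphi$ satisfies $\langle\varphi^*,e(t)\rangle=0$ and $e(t+\tau)=W_te(t)+(W_t-W)\varphi$. Thus $\|e(t+\tau)\|_Y\le2\epsilon\|e(t)\|_Y+o(1)$, and $e(t)\to0$ in $Y$. There is consequently $t_*\ge1$ such that
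\begin{align}
	c_0\,d\le\eta^0(t)/m(t)\le C_0\,d\qquad\text{for }t\ge t_*,
	\label{shape}
\end{align}
with $c_0,C_0$ depending only on $\varphi$. By (S2) and (\ref{shape}),
\begin{align}
	|U(t,s)v|\le C\|v\|_\infty\,\eta^0(t)/m(s)
	\label{dominate}
\end{align}
at $t=s+t_*$, and by comparison for all later $t$. Together with (S1) for $t\le s+t_*$, this proves (b).

For (c), let $\eta(t)=U(t,s)v$, and let $\alpha(t)$ and $\beta(t)$ be the infimum and supremum of $\eta(t)/\eta^0(t)$ on $(0,1)$. For $t\ge s+t_*$ the intervals $[\alpha(t),\beta(t)]$ are nested, and they are bounded by (\ref{dominate}). The function $w=(\eta(t)-\alpha(t)\eta^0(t))/m(t)$ has $\|w\|_\infty\le C_0(\beta(t)-\alpha(t))$. For all large $t$, independently of $v$,
\begin{align*}
	\left\|W_tw-\langle\varphi^*,w\rangle\frac{\eta^0(t+\tau)}{m(t+\tau)}\right\|_Y\le2\epsilon\|w\|_\infty .
\end{align*}
Dividing by $\eta^0(t+\tau)/m(t+\tau)\ge c_0d$, we get
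\begin{align*}
	\beta(t+\tau)-\alpha(t+\tau)\le4\epsilon\,C_0c_0^{-1}\left(\beta(t)-\alpha(t)\right).
\end{align*}
If $\epsilon$ was chosen below $c_0/(8C_0)$, the intervals shrink exponentially to a point $\ell_s(v)$, which is linear and bounded in $v$.
\end{proof}

We write $\ell=\ell_0$, and note that $\ell(\chi)=1$. The lemma gives $M\asymp m=e^{\lambda t+o(t)}$, hence $I(t)\asymp1+\int_0^tm$ and $m\le CI$. If $\phi$ is hyperbolic, the background converges exponentially by the stable manifold theorem \cite{H81}, and (a) gives $m\asymp e^{\lambda t}$. If $\lambda>0$, then (a) gives
\begin{align}
	m(s)\le Ce^{-\lambda(t-s)/2}m(t)\quad\text{for }s\le t,\qquad I\asymp m .
	\label{unstable}
\end{align}

The key estimate describes the region in which the nonlinear model is controlled by the tangent linear one.

\begin{lemma}
There are $\epsilon_0,K>0$ such that, if $u\in X$ and $\|u-u_0\|_\infty I(t)\le\epsilon_0$, then
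\begin{align*}
	\|S_tu-\bar y(t)\|_\infty&\le Km(t)\|u-u_0\|_\infty\le1,\\
	\|DS_t(u)\|&\le Km(t),\\
	\|D^2S_t(u)\|&\le Km(t)I(t).
\end{align*}
\label{lem:tube}
\end{lemma}

\begin{proof}
Consider (\ref{inh}) with $y=\bar y$, and suppose that $F\le Am^2$ on $[0,t]$. By (S1) and Lemma \ref{lem:tlm}(b), the part of the forcing in the time interval $[n,n+1]$ contributes at most $CAm(n)^2\cdot m(t)/m(n)$ to $\|\zeta(t)\|_\infty$. Summing over the integers $0\le n\le t$, we obtain
\begin{align}
	\|\zeta(t)\|_\infty\le K_0m(t)\left(\|\zeta(0)\|_\infty+AI(t)\right).
	\label{duhamel}
\end{align}

Let $\rho=\|u-u_0\|_\infty$ and $w(s)=S_su-\bar y(s)$. As long as $\|w\|_\infty\le2K_0\rho m$, which is at most $1$ for small $\epsilon_0$, the function $w$ solves (\ref{inh}) about $\bar y$ with $F\le C\|w\|_\infty^2\le C\rho^2m^2$. Then (\ref{duhamel}) improves the bound to $K_0\rho m(1+C\epsilon_0)$. For small $\epsilon_0$ the original bound therefore persists on $[0,t]$.

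Now let $\|v\|_\infty=1$ and move the differences $f'(S_su)-f'(\bar y)$ and $r'(S_su)-r'(\bar y)$ into the forcing. For $\eta$ this gives $F\le C\rho m\|\eta\|_\infty$. So $a=\sup_{[0,t]}\|\eta\|_\infty/m$ satisfies $a\le K_0(1+C\epsilon_0a)$, and $a\le2K_0$ for small $\epsilon_0$. For $\omega$ we have $F\le C\rho m\|\omega\|_\infty+Cm^2$. So $b=\sup_{[0,t]}\|\omega\|_\infty/m$ satisfies $b\le C\epsilon_0b+CI(t)$, and $b\le CI(t)$.
\end{proof}

When $\lambda>0$, perturbations of size $1/m(t)$ have grown to order one at time $t$. They then lie near the strong unstable manifold of $\phi$, which is parametrized by the curve below.

\begin{lemma}
Let $\lambda>0$. There is a continuous curve $\Gamma:\mathbb R\to X$ such that
\begin{align*}
	\Psi_t(v):=S_t\left(u_0+v/m(t)\right)\to\Gamma(\ell(v))\qquad\text{as }t\to\infty,
\end{align*}
uniformly for $v$ in bounded subsets of $X$. Moreover $S_s\Gamma(a)=\Gamma(e^{\lambda s}a)$, and $\Gamma(a)=\phi+a\varphi+O(a^2)$ as $a\to0$.
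\label{lem:curve}
\end{lemma}

\begin{proof}
Let $\epsilon_1$ be small. By (\ref{unstable}), Lemmas \ref{lem:tlm} and \ref{lem:tube} and Taylor's formula,
\begin{align}
	\Psi_t(v)=\phi+\ell(v)\varphi+O(\|v\|_\infty^2)+o(1)
	\label{taylor}
\end{align}
as $t\to\infty$, uniformly for $\|v\|_\infty\le\epsilon_1$. For fixed $s\ge0$ we have
\begin{align}
	\Psi_t(v)=S_s\Psi_{t-s}\Big(\frac{m(t-s)}{m(t)}v\Big),\qquad\frac{m(t-s)}{m(t)}\to e^{-\lambda s}.
	\label{shift}
\end{align}
Apply Lemma \ref{lem:tube} with $\phi$ as the background, for which $m$ is a multiple of $e^{\lambda t}$. It shows that $S_s$ has Lipschitz constant $Ce^{\lambda s}$ on the ball of radius $ce^{-\lambda s}$ about $\phi$. Put $\Gamma_s(a)=S_s(\phi+e^{-\lambda s}a\varphi)$. After decreasing $\epsilon_1$, we conclude from (\ref{taylor}) and (\ref{shift}) that for every $s$
\begin{align*}
	\limsup_{t\to\infty}\sup_{\|v\|_\infty\le\epsilon_1}\|\Psi_t(v)-\Gamma_s(\ell(v))\|_\infty\le Ce^{\lambda s}e^{-2\lambda s}.
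\end{align*}
So $\Psi_t(v)$ and $\Gamma_s(\ell(v))$ are uniformly Cauchy and have a common limit. Taking $v=a\chi$ defines a continuous function $\Gamma(a)=\lim_s\Gamma_s(a)$ for $|a|\le\epsilon_1$. Since $\Gamma_{s+s'}(a)=S_s\Gamma_{s'}(e^{-\lambda s}a)$, the limit exists for all $a$ and satisfies $\Gamma(a)=S_s\Gamma(e^{-\lambda s}a)$. Finally, (\ref{shift}) extends the convergence to bounded sets, and (\ref{taylor}) gives the expansion of $\Gamma$.
\end{proof}

\section{The uniqueness theorems}
As in \cite{C13}, we confine the minimizers to a convex set on which $J$ is strictly convex. Here that set is adapted to the dynamics.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
For every $u\in V$ and $t\ge0$,
\begin{align*}
	\min\left(1,\|S_tu-\bar y(t)\|_\infty\right)\le CI(t)\|u-u_0\|_\infty .
\end{align*}
This follows from Lemma \ref{lem:tube} if $I(t)\|u-u_0\|_\infty\le\epsilon_0$, and is trivial otherwise. By (\ref{local}) with $w=u_0$, any $u$ with $J(u)\le J(u_0)$ therefore satisfies
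\begin{align*}
	\|u-u_0\|_V\le C\sigma^2\sum_{i=1}^NI(t_i).
\end{align*}
If the constant in (\ref{crit}) is small, all global minimizers lie in the ball $\|u-u_0\|_V\le\epsilon_0/I(t_N)$. On this ball Lemma \ref{lem:tube} gives $\sum_i\|D^2S_{t_i}(u)\|\le CI(t_N)\sum_iI(t_i)$. By (\ref{hess}), and after decreasing the constant in (\ref{crit}), $D^2J(u)(v,v)\ge\frac12\sigma^{-2}\|v\|_V^2$ there.
\end{proof}

The next proof rests on the eventual monotonicity of typical trajectories, a phenomenon found by Pol\'a\v cik \cite{P89} and Mierczy\'nski \cite{M91}.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Call $u_0$ \emph{bad} if $I(\infty)=\infty$. By the bound on $DS_t(u)$ in Lemma \ref{lem:tube}, the bad set is closed. It suffices to show that two distinct bad points $u^1\le u^2$ cannot have the same limit $\phi$.

Suppose they do, and let $y^j=S_tu^j$. The difference $w=y^2-y^1$ is positive and solves $w_t=w_{xx}-(bw)_x+cw$, where $b$ and $c$ are averages of $f'$ and $r'$ between $y^1$ and $y^2$. By (\ref{logder}), $\langle\varphi^*,w\rangle=e^{\lambda t+o(t)}$. As $w\to0$, we have $\lambda\le0$. Since the points are bad, $\lambda=0$.

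Take either $y^j$ as the background. By Lemma \ref{lem:tlm}(c),
\begin{align*}
	y^j_t(t)=U(t,1)y^j_t(1)=a\,\eta^0(t)+O(e^{-\delta t}m(t))
\end{align*}
for some $a\in\mathbb R$. If $a\ne0$, then $\frac d{dt}\langle\varphi^*,y^j\rangle=(a+o(1))m(t)$. As $y^j$ is bounded, this forces $\int_0^\infty m<\infty$, which is false. So $a=0$, and since $m=e^{o(t)}$, the solution $y^j$ converges exponentially. This holds for both $j$, which contradicts $\langle\varphi^*,w\rangle=e^{o(t)}$.

Finally let $f$ and $r$ be analytic. Let $\Omega$ be the open set of slopes $p$ for which the stationary solution with $\psi(0)=0$, $\psi'(0)=p$ exists on $[0,1]$. The map $p\mapsto\psi(1)$ is analytic on $\Omega$, and its zero set is a compact subset of $\Omega$ by Lemma \ref{lem:diss}. Such a set contains no component of $\Omega$, so it is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Suppose first that $r'\le0$, so that the equation is dissipative. Consider a Dirichlet operator $w''-(bw)'+cw$ with $c\le0$. Integrating the equation for its principal eigenfunction over $(0,1)$ shows that all its eigenvalues are negative. The operator $L$ is of this type, and the difference of two equilibria lies in the kernel of another one. So the hypotheses of the theorem hold.

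In general let $\kappa=\min(\kappa_0,|\lambda|)$, and let $B\subset X$ be bounded. The closure of $S_1B$ is compact, and all solutions tend to $\phi$. Hence every orbit from $B$ enters, within a bounded time, the ball about $\phi$ on which Lemma \ref{lem:tube} (with background $\phi$) applies for all $t$. By (S1) and the chain rule, for $u\in B$,
\begin{align}
	\|S_tu-\phi\|_\infty+\|DS_t(u)\|\le C_Be^{-\kappa t},\qquad\|D^2S_t(u)\|\le C_B\min(1,\sqrt t)e^{-\kappa t}.
	\label{decay}
\end{align}
By (\ref{hess}), $J$ is therefore strictly convex on any given ball of $V$ once $\Sigma_1$ is small.

For arbitrary $u\in V$ put $t_u=1+\kappa^{-1}\log(1+\|u\|)$. By Lemma \ref{lem:diss}, $S_{t_u}u$ lies in a fixed bounded subset of $X$. So (\ref{decay}) gives, for all $t\ge0$,
\begin{align*}
	\min\left(1,\|S_tu-\phi\|_\infty\right)\le Ce^{-\kappa(t-t_u)}\le C(1+\|u\|)e^{-\kappa t}.
\end{align*}
By (\ref{local}) with $w=\phi$, a global minimizer satisfies
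\begin{align*}
	\|u-u_0\|_V^2\le\|\phi-u_0\|_V^2+C\Sigma_0(1+\|u\|_V).
\end{align*}
It thus lies in a ball that depends only on $A$, which proves (a).

If $r'\le0$, the integral of a nonnegative solution of the linearized equation does not increase. So $DS_t(u)$ is a contraction on $L^1$. We use this up to time $t_u$, then the last estimate in (S1) for one unit of time, and then (\ref{decay}). With $\beta=(1+\|u\|)e^{-\kappa t}$ this yields
\begin{align*}
	\|DS_t(u)v\|_{L^1}\le C\min(1,\beta)\|v\|_{L^1}.
\end{align*}
Lemma \ref{lem:diss} gives $|HS_tu-z_i|\le C(1+\beta)$, and $(1+\beta)\min(1,\beta)\le2\beta$. At a critical point, the identity $DJ(u)(u-u_0)=0$ now implies
\begin{align*}
	\|u-u_0\|_V\le C\Sigma_0(1+\|u\|_V).
\end{align*}
For small $\Sigma_0$ every critical point lies in the unit ball about $u_0$. Since $\Sigma_1\le\Sigma_0$, $J$ is strictly convex on that ball. This proves (b).
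\end{proof}

We turn to the sharp constant. Suppose that $I(\infty)<\infty$ and the times are regular. Then $m(t)\to0$ and $\sum_im(t_i)\le C$. Lemma \ref{lem:tube} applies for all $t$ on
\begin{align*}
	\mathcal B=\{u\in V:\|u-u_0\|_\infty\le\rho\},\qquad\rho=\epsilon_0/I(\infty),
\end{align*}
so $S_tu\to\phi$ uniformly on $\mathcal B$.

\begin{prop}
Under the hypotheses of Theorem \ref{thm:non}(a), let $q=1$ and $H=\langle h,\cdot\rangle$ with $h\ge0$. Then $\liminf_{N\to\infty}\sqrt N\sigma_*\ge\Theta$.
\label{prop:const}
\end{prop}

\begin{proof}
Let $0<s<\Theta$ and $\sigma\le sN^{-1/2}$. For large $N$, (\ref{hess}) shows that $J$ is strictly convex on $\mathcal B$. It is thus enough to rule out a sequence of such problems, with $N\to\infty$, that have global minimizers $u_N\notin\mathcal B$. Since $\|u_N-u_0\|_V^2\le2\sigma^2J(u_0)\le Cs^2$, we may assume that $u_N\to w$ weakly in $V$ and strongly in $X$. Then $w\ne u_0$.

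Let $w_\pm=w\pm\epsilon\chi$. By (S2) and (S3), $S_1w_-\le S_1u_N\le S_1w_+$ for large $N$. Hence
\begin{align*}
	HS_tw_-\le HS_tu_N\le HS_tw_+\qquad\text{for }t\ge1 .
\end{align*}
On $[-D,D]$ the function $Q(\xi)=R^{-1}\left(2D|\xi-H\phi|+(H\phi)^2-\xi^2\right)$ decreases up to $H\phi$ and increases afterwards. Its maximum on a subinterval is therefore attained at an endpoint. From $J(u_N)\le J(u_0)$ we get
\begin{align*}
	\|u_N-u_0\|_V^2&\le\sigma^2\sum_{i=1}^N\left(|H\bar y(t_i)-z_i|_R^2-|HS_{t_i}u_N-z_i|_R^2\right)\\
	&\le s^2\max_\pm Q(HS_\infty w_\pm)+o(1).
\end{align*}
By (\ref{Theta}), $\|w-u_0\|_V\le(s/\Theta)\max_\pm\|w_\pm-u_0\|_V$. Letting $\epsilon\to0$ gives $w=u_0$, a contradiction.
\end{proof}

\section{The non-uniqueness theorem}
In both parts we divide $V$ into regions separated by barriers, and vary the data until the minima over these regions agree. For two regions this is the intermediate value argument that also appears in \cite{P23}. For $k$ regions we use the Poincar\'e--Miranda theorem \cite{M40}: a continuous map $[0,1]^k\to\mathbb R^k$ has a zero if, for each $j$, its $j$th component is nonnegative where $\theta_j=0$ and nonpositive where $\theta_j=1$.

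\begin{proof}[Proof of Theorem \ref{thm:non}(a)]
We may take $w=\psi$ in (\ref{Theta}), so $\Theta<\infty$. Every competitor $w$ lies outside $\mathcal B$, and $Q$ is bounded on $\{|\xi|\le D\}$, so $\Theta>0$.

If $\|u-u_0\|_\infty=\rho$, then (\ref{local}) and Lemma \ref{lem:tube} give
\begin{align*}
	J(u)-J(u_0)\ge\frac{\rho^2}{2\sigma^2}-C\rho
\end{align*}
for all admissible data. We choose $\sigma_1$ so that this is positive for $\sigma\le\sigma_1$. Then no global minimizer lies on the boundary of $\mathcal B$.

Given $s>\Theta$, choose $w\in V$ and $|z|\le D$ with
\begin{align}
	s^{-2}\|w-u_0\|_V^2+|HS_\infty w-z|_R^2<|H\phi-z|_R^2 .
	\label{gain}
\end{align}
For $\theta\in[0,1]$ take the admissible data $z_i=(1-\theta)H\bar y(t_i)+\theta z$. Let $J_-(\theta)$ and $J_+(\theta)$ be the minima of $J$ over the sequentially weakly closed sets $\{\|u-u_0\|_\infty\le\rho\}$ and $\{\|u-u_0\|_\infty\ge\rho\}$. Then $J_-(0)=0<J_+(0)$. At $\theta=1$,
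\begin{align*}
	2J_-(1)&\ge N|H\phi-z|_R^2-o(N),\\
	2J_+(1)&\le2J(w)\le N|HS_\infty w-z|_R^2+Ns^{-2}\|w-u_0\|_V^2+o(N).
\end{align*}
By (\ref{gain}), $J_+(1)<J_-(1)$ for large $N$. So $J_+(\theta)=J_-(\theta)$ for some $\theta$. For these data each of the two sets contains a global minimizer, and neither minimizer is on their common boundary.
\end{proof}

For part (b) we first solve a one-dimensional model problem. Put $g(a)=H(\Gamma(a)-\phi)$. By Lemma \ref{lem:curve}, $g$ is continuous and $g(a)=aH\varphi+O(a^2)$. Since $\Gamma(\pm e^{\lambda t})=S_t\Gamma(\pm1)$, Lemma \ref{lem:conv} shows that the limits $g(\pm\infty)$ exist. Hence $|g(a)|_R\le G\min(1,|a|)$ for some $G$.

A \emph{ladder} is a sequence $1=x_0<x_1<\cdots$ with $e^{\lambda\tau_-}\le x_{n+1}/x_n\le e^{\lambda\tau_+}$. For a ladder and vectors $\zeta_n\in\mathbb R^q$, define
\begin{align*}
	\Phi(a)=\sum_{n\ge0}\left[\tfrac12|g(a/x_n)|_R^2-\langle g(a/x_n),\zeta_n\rangle_R\right].
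\end{align*}

\begin{lemma}
Let $H\varphi\ne0$ and $k\ge2$. There are $\gamma>0$, an integer $n_0$ and numbers
\begin{align*}
	0=a_0<b_1<a_1<\dots<a_{k-1}<b_k<a_k=\infty
\end{align*}
with the following property. For every ladder there are vectors $\zeta_n$, depending continuously on $\theta\in[0,1]^k$, such that each $\zeta_n$ lies on a segment from $0$ to a value of $g$, $\zeta_n=0$ for $n>n_0$, and
\begin{enumerate}
	\item[(1)] $\Phi(a)\ge-\gamma$ if $|a|=a_j$ for some $1\le j<k$;
	\item[(2)] $\Phi(a)\ge-\gamma$ if $\theta_j=0$ and $a_{j-1}\le|a|\le a_j$;
	\item[(3)] $\Phi(b_j)\le-3\gamma$ if $\theta_j=1$.
\end{enumerate}
\label{lem:model}
\end{lemma}

\begin{proof}
All constants below are independent of the ladder. Choose $a_*\in(0,1)$ with $g\ne0$ on $(0,a_*]$, and define $\gamma$ by
\begin{align*}
	5\gamma=\tfrac12\min\left\{|g(a)|_R^2:a_*e^{-\lambda\tau_+}\le a\le a_*\right\}.
\end{align*}
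Since $x_n$ grows geometrically, we can choose $\Lambda\ge e^{\lambda\tau_+}/a_*$ such that
\begin{align}
	\tfrac12\sum_{x_n>\Lambda b}|g(b/x_n)|_R^2\le\gamma\qquad\text{for all }b>0 .
	\label{tail}
\end{align}

For each $p\ge1$ there is $A(p)>p$ such that
\begin{align}
	2G\sum_{x_n\le p}|g(a/x_n)|_R\le\frac\gamma2+\frac12\sum_{p<x_n\le|a|}|g(a/x_n)|_R^2\qquad\text{for }|a|\ge A(p).
	\label{late}
\end{align}
To see this, consider each sign of $a$ separately, and note that the left side has a bounded number of bounded terms. If $g(\pm\infty)=0$, the left side tends to zero as $a\to\pm\infty$. Otherwise the right side tends to infinity.

Starting from $p_1=1$, define $b_j=A(p_j)$ for $j\le k$. For $j<k$, set $a_j=A(\Lambda b_j)$, and choose $p_{j+1}\ge a_j$ so large that
\begin{align}
	G\sum_{x_n>p_{j+1}}|g(a/x_n)|_R\le\frac\gamma2\qquad\text{for }|a|\le a_j .
	\label{early}
\end{align}
The blocks $B_j=\{n:p_j<x_n\le\Lambda b_j\}$ are disjoint, and their indices are bounded by some $n_0$. Put $\zeta_n=\theta_j\,g(b_j/x_n)$ for $n\in B_j$, and $\zeta_n=0$ outside the blocks.

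In case (1), the inner products from the blocks $B_l$ with $l>j$ total at most $\gamma/2$, by (\ref{early}). Those with $l\le j$ total at most $\gamma/2+\frac12\sum_n|g(a/x_n)|_R^2$, by (\ref{late}) with $p=\Lambda b_j$. Hence $\Phi(a)\ge-\gamma$. Case (2) is the same, except that $B_j$ contributes no inner products and (\ref{late}) is used with $p=\Lambda b_{j-1}$ if $j>1$.

In case (3), each term of $\Phi(b_j)$ with $n\in B_j$ equals $-\frac12|g(b_j/x_n)|_R^2$. By (\ref{late}) with $p=p_j$, the terms with $x_n\le b_j$ sum to at most $\gamma/2$. The terms with $b_j<x_n\le\Lambda b_j$ are nonpositive, and the first one with $x_n\ge b_j/a_*$ is at most $-5\gamma$. By (\ref{tail}) and (\ref{early}), the remaining terms sum to at most $3\gamma/2$. The total is at most $-3\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non}(b)]
Since $M\asymp m$, it suffices to prove the statement with $m$ in place of $M$. Let $T=t_N$ and $x_n=e^{\lambda(T-t_{N-n})}$ for $0\le n<N$, and extend this sequence to a ladder. With $\zeta_n$ from Lemma \ref{lem:model}, take the data
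\begin{align*}
	z_{N-n}=H\bar y(t_{N-n})+\zeta_n .
\end{align*}
If $n>n_0$, then $|z_{N-n}|\le D_0$. If $n\le n_0$, then $z_{N-n}$ is within $o(1)$ of a convex combination of $H\phi$ and some $H\Gamma(a)$, and $|H\Gamma(a)|\le D_0$ by Lemma \ref{lem:curve}. So the data are admissible for large $N$.

For $v\in V$ put $E(v)=J(u_0+v/m(T))-J(u_0)$. Then
\begin{align*}
	E(v)=\sum_{n<N}\left[\tfrac12|e_n|_R^2-\langle e_n,\zeta_n\rangle_R\right]+\frac{\|v\|_V^2}{2\sigma^2m(T)^2},
\end{align*}
where $e_n=H\left(S_{t_{N-n}}(u_0+v/m(T))-\bar y(t_{N-n})\right)$. Let $v$ range over a bounded set and let $N\to\infty$. For fixed $n$ we have $m(t_{N-n})/m(T)-1/x_n\to0$, so $e_n-g(\ell(v)/x_n)\to0$ by Lemma \ref{lem:curve}. For $n$ beyond an index depending only on the bounded set, (\ref{unstable}) and Lemma \ref{lem:tube} give $|e_n|_R\le Cx_n^{-1/2}\|v\|_\infty$. It follows that
\begin{align}
	E(v)=\Phi(\ell(v))+\frac{\|v\|_V^2}{2\sigma^2m(T)^2}+o(1),
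	\label{approx}
\end{align}
uniformly in $\theta$, in the times, and in $v$ from bounded sets.

Choose $s_k$ with $\|b_k\chi\|_V^2/(2s_k^2)\le\gamma/4$, and let $s_k\le\sigma m(T)\le s$. Since $J(u_0)\le\frac12(n_0+1)G^2$, the set $\{E\le0\}$ lies in a ball of $V$ that depends only on $k$ and $s$. Enlarge this ball to contain $b_k\chi$, and take $N$ so large that the error in (\ref{approx}) is at most $\gamma/4$ on it.

The sets
\begin{align*}
	\mathcal C_j=\{v\in V:a_{j-1}\le|\ell(v)|\le a_j\},\qquad1\le j\le k,
\end{align*}
are weakly closed and cover $V$. Let $\mu_j(\theta)$ be the minimum of $E$ on $\mathcal C_j$, a continuous function of $\theta$. Lemma \ref{lem:model} and (\ref{approx}) give
\begin{align*}
	\mu_j\ge-\tfrac54\gamma\quad\text{if }\theta_j=0,\qquad\mu_j\le E(b_j\chi)\le-\tfrac52\gamma\quad\text{if }\theta_j=1 .
\end{align*}
By the Poincar\'e--Miranda theorem there is $\theta$ with $\mu_j(\theta)=-2\gamma$ for all $j$. For these data every $\mathcal C_j$ contains a global minimizer of $E$. By Lemma \ref{lem:model}(1), $E\ge-\frac54\gamma$ wherever two of the sets meet. The $k$ minimizers are therefore distinct.
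\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\lambda>0$, then $\sum_iI(t_i)\le CM(t_N)$ by (\ref{unstable}), so Theorem \ref{thm:unique} gives $\sigma_*\ge c/M(t_N)$. The hypothesis on $H$ implies $H\varphi\ne0$, so Theorem \ref{thm:non}(b) gives the reverse inequality. This proves (i).

In case (ii), let $\psi\ne\phi$ be an equilibrium. Suppose that $\psi>\phi$ somewhere; the other case is symmetric. The solution starting from $\max(\phi,\psi)$ stays above both equilibria. By (S3) its limit $\psi'$ exceeds $\phi$ throughout $(0,1)$, so $H\psi'\ne H\phi$. The claims now follow from Theorem \ref{thm:unique}, Theorem \ref{thm:non}(a) and Proposition \ref{prop:const}.

Case (iii) follows from Theorem \ref{thm:single}(a), since $\Sigma_1\le\Sigma_0\le C\sigma^2$ for regular times.

Finally, (\ref{rate}) follows from (i) if $\lambda>0$. If $\lambda\le0$, then $I(t)=e^{o(t)}$ and $N\le1+t_N/\tau_-$, so Theorem \ref{thm:unique} gives $\sigma_*\ge e^{-o(t_N)}$.
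\end{proof}

\end{document}
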